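# On Tuning the Condition-Number-Regularized Covariance Estimator at the Knots of Its Solution Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution path of the condition-number-regularized covariance estimator (CondReg) is piecewise linear, and its knots have been proposed as the candidates for cross-validation. We ask how much predictive loss this restriction costs. We let $p/n\to\gamma\ne1$, with Gaussian or sub-Gaussian data and population eigenvalues that are bounded away from zero and infinity and have a limiting distribution. When the limiting positive sample spectrum has no gap, we find the exact limit of the cost per coordinate. It vanishes for every such population if and only if $\gamma\le4$. For $\gamma>4$ its supremum is an explicit function that grows like $\log\gamma$. Whenever the limit is positive, the best parameter lies beyond the last knot, and a closed formula in the sample eigenvalues locates it without cross-validation. If gaps are allowed, the cost per coordinate can be arbitrarily large for every $\gamma>1$. We give a modified tuning rule that is asymptotically optimal with or without gaps.

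## 1 Introduction

Condition-number-regularized covariance estimation (CondReg; Won et al., 2013) maximizes the Gaussian likelihood over matrices of condition number at most $\kappa$. Let $X=[x_1,\dots,x_n]^T$ have independent rows with mean zero and $p\times p$ covariance matrix $\Sigma$. Let $S=X^TX/n$ have eigenvalues $l_1\ge\dots\ge l_p$ and orthonormal eigenvectors $q_1,\dots,q_p$. The estimator of $\Sigma^{-1}$ solves

$$
\text{minimize }\ \operatorname{tr}(S\Omega)-\log\det\Omega\quad\text{subject to }\ \operatorname{cond}(\Omega)\le\kappa. \tag{1}
$$

Its solution has the form

$$
\hat\Omega(\kappa)=\sum_{i=1}^p\mu_iq_iq_i^T,\qquad \mu_i=\min\{\max(u,1/l_i),v\},\qquad v=\kappa u .
$$

Oh et al. (2015a) proved that $(u,v)$ traces a polygonal path as $\kappa$ varies, and computed its knots in $O(p)$ operations. They recommended the set $\mathcal K$ of knots as the grid for cross-validation. The idea has a precedent in the lasso, where $C_p$, AIC and BIC are minimized at knots (Zou et al., 2007).

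Does $\mathcal K$ contain a good value of $\kappa$? Up to constants, the cross-validation criterion estimates the predictive loss

$$
L(\kappa)=\operatorname{tr}\{\Sigma\hat\Omega(\kappa)\}-\log\det\{\Sigma\hat\Omega(\kappa)\}-p .
$$

Every rule that selects from a grid $\mathcal G$ therefore suffers at least the regret

$$
\operatorname{Reg}(\mathcal G)=\min_{\kappa\in\mathcal G}L(\kappa)-\inf_{\kappa\ge1}L(\kappa).
$$

To our knowledge, $\operatorname{Reg}(\mathcal K)$ has not been studied. The theory for the cross-validated $\kappa$ in Won et al. (2013) keeps $p$ fixed. Path algorithms have been extended to other losses (Oh et al., 2015b) and other eigenvalue penalties (Tyler and Yi, 2020). Boileau et al. (2021) compare cross-validation with the best member of a given list of covariance estimators, which leaves open the quality of the list. Ndiaye et al. (2019) construct grids with guarantees for penalized regression problems.

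In this paper we determine $\operatorname{Reg}(\mathcal K)$ to first order when $p/n\to\gamma\ne1$, under the sampling and bounded-spectrum condition (C1) below. We show that 1) if the limiting positive sample spectrum has no gap, then $\operatorname{Reg}(\mathcal K)/p$ has an explicit limit, whose supremum over populations is

$$
\Psi(\gamma)=\begin{cases}0,&\gamma\le4,\\[2pt]
\left(1-\dfrac1\gamma\right)\left\{2\log(\sqrt\gamma-1)-1+\dfrac1{(\sqrt\gamma-1)^2}\right\},&\gamma>4;\end{cases} \tag{2}
$$

that 2) when this limit is positive, the loss is still decreasing at the last knot; and that 3) a modified rule has regret $o(p)$ whether or not there are gaps.

For $\Sigma=I$, the number 4 is the aspect ratio at which the smallest positive sample eigenvalue overtakes the true variance on the null space of $S$. Our two main steps show that no population makes this crossing earlier, and that the crossing determines where the global minimum of $L$ lies. The limit of the null-space variance is due to Ledoit and Péché (2011), and our estimate of it is the one used by Ledoit and Wolf (2022).

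## 2 Exact asymptotic regret of the knots

We start from the description of the path in Oh et al. (2015a, Theorem 1), written in a form suited to our purpose. Assume that $S$ has rank $\min(n,p)$ and put $\bar l=\operatorname{tr}(S)/p$. The knots are $\kappa=1$ and the values at which $u$ or $v$ reaches some $1/l_i$. Let $\kappa_*$ be the last knot and $(u_*,v_*)$ the corresponding point.

**Proposition 1.** *The path is continuous and starts at $u=v=1/\bar l$. Along it $u$ is nonincreasing, $v$ is nondecreasing, and*

$$
t:=\sum_{i}(l_iu-1)_+=\sum_i(1-l_iv)_+ . \tag{3}
$$

*Between consecutive knots the sets $\{i:l_iu>1\}$ and $\{i:l_iv<1\}$ are constant. If $\alpha,b$ are their sizes and $A,B$ are the sums of $l_i$ over them, then $A,B>0$ and*

$$
Au=\alpha+t,\qquad Bv=b-t . \tag{4}
$$

*If $p\le n$, then $\hat\Omega(\kappa)=S^{-1}$ for $\kappa\ge\kappa_*$. If $p>n$, then $t\ge p-n$ throughout, $v_*=1/\min(l_n,\bar l)$, and $u=u_*$ for $\kappa\ge\kappa_*$.*

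Equation (3) says that $\operatorname{tr}(S\hat\Omega)=p$, which holds because the constraint in (1) is scale invariant.

With $a_i=q_i^T\Sigma q_i$, the loss is

$$
L(\kappa)=\sum_{i=1}^p(a_i\mu_i-\log\mu_i)+\text{const}. \tag{5}
$$

The amount by which it can dip between two knots has a bound that does not involve $\Sigma$.

**Lemma 1.** *Suppose that $\kappa_0<\kappa_1\le\kappa_*$ and that no knot lies strictly between $\kappa_0$ and $\kappa_1$. Let $(u_0,v_0)$ and $(u_1,v_1)$ be the corresponding points. Then*

$$
\min\{L(\kappa_0),L(\kappa_1)\}-\min_{[\kappa_0,\kappa_1]}L\ \le\ \frac\alpha8\log^2\frac{u_0}{u_1}+\frac b8\log^2\frac{v_1}{v_0}\ \le\ \frac p8\log^2\frac{\kappa_1}{\kappa_0}.
$$

**Proof.** By (4), $\hat\Omega(\kappa)=(1-w)\hat\Omega(\kappa_0)+w\hat\Omega(\kappa_1)$ for some $w\in[0,1]$. The linear terms of (5) cancel in $(1-w)L(\kappa_0)+wL(\kappa_1)-L(\kappa)$. What remains is a sum of terms $\log(1-w+we^\Delta)-w\Delta$. Of these, $\alpha$ have $\Delta=\log(u_1/u_0)$ and $b$ have $\Delta=\log(v_1/v_0)$. Each is at most $\Delta^2/8$ by Hoeffding's lemma, and the two values of $|\Delta|$ add up to $\log(\kappa_1/\kappa_0)$. $\square$

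The half-line $\kappa\ge\kappa_*$ needs separate treatment. Oh et al. (2015a) state that the estimate is constant on it, but this holds only for nonsingular $S$. For instance, $S=\operatorname{diag}(1,0)$ gives $\hat\Omega(\kappa)=\operatorname{diag}(2,2\kappa)$. When $p>n$, the estimate has eigenvalue $v$ on the null space of $S$, so for $\kappa\ge\kappa_*$,

$$
L(\kappa)=(p-n)\rho(a_0v)+\text{const},\qquad a_0=\frac1{p-n}\sum_{i>n}a_i,\qquad \rho(y)=y-1-\log y . \tag{6}
$$

Thus the loss decreases past the last knot exactly when $a_0v_*<1$. We study this event under the following condition.

**(C1)** $X=Z\Sigma^{1/2}$, where $Z$ is the $n\times p$ corner of an infinite array of i.i.d. sub-Gaussian variables with mean 0 and variance 1, and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. The eigenvalues of $\Sigma$ lie in a fixed interval $[c,C]\subset(0,\infty)$, and their empirical distribution $H_p$ converges weakly to $H$.

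All asymptotic statements below hold almost surely. Under (C1), the spectral distribution of $XX^T/n$ has a limit $F=F_{\gamma,H}$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest positive points of its support. The no-gap condition is:

**(C2)** The support of $F$ contains the whole interval $[\lambda_-,\lambda_+]$.

Write $m=\int\sigma\,dH(\sigma)$, $\varepsilon_p=(p^{-1}\log p)^{1/2}$, and

$$
\phi(s)=-s+\gamma\int\frac{\sigma s}{\sigma+s}\,dH(\sigma).
$$

For $\gamma>1$, let $s_0$ be the unique positive zero of $\phi$, so that $\int\sigma/(\sigma+s_0)\,dH=1/\gamma$. Define

$$
a_H=\frac{s_0}{\gamma-1},\qquad \eta=\frac{\min(\lambda_-,m)}{a_H}.
$$

**Lemma 2.** *Assume (C1).*

*(i) If $\gamma>1$, then $l_n\to\lambda_-=\max_{s>0}\phi(s)$, $a_0\to a_H$ and $a_0v_*\to1/\eta$. Moreover, for each fixed $z\in[0,\lambda_-)$,*

$$
\frac{p-n}n\,a_0-\frac zn\sum_{i\le n}\frac{a_i}{l_i-z}=z+\Big(\frac1n\sum_{i\le n}\frac1{l_i-z}\Big)^{-1}+O(\varepsilon_p). \tag{7}
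$$

*(ii) Condition (C2) holds whenever the support of $H$ is an interval. Under (C2), $\min_{\mathcal K}L-\min_{[1,\kappa_*]}L=o(p)$.*

**Proof.** See Appendix 1. $\square$

How large can $\eta$ be? The next lemma shows that a white population maximizes $\lambda_-/a_H$.

**Lemma 3.** *For $\gamma>1$ and every $H$ as in (C1), $\lambda_-\le(\sqrt\gamma-1)^2a_H$.*

**Proof.** Since $\phi\le0$ on $[s_0,\infty)$, it suffices to bound $\phi(rs_0)$ for $0<r<1$. Put $w=\sigma/(\sigma+s_0)$, which has mean $1/\gamma$ under $H$. Then

$$
\frac{\sigma}{\sigma+rs_0}=\frac{w}{r+(1-r)w}
$$

is concave in $w$. With $y=(\gamma-1)r$, Jensen's inequality gives

$$
\phi(rs_0)\le a_H\,y\Big(\frac\gamma{1+y}-1\Big)=a_H\Big\{\gamma+1-\frac\gamma{1+y}-(1+y)\Big\}\le a_H(\sqrt\gamma-1)^2 .\qquad\square
$$

So far we have compared the half-line only with the last knot. An earlier knot might still be better than both. The following lemma rules this out in the case that matters.

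**Lemma 4.** *Assume (C1), $\gamma>1$ and $a_H\le\lambda_-$. Then, uniformly over all segments between consecutive knots,*

$$
dL/dv\le(p-n)\{a_H-\lambda_-+o(1)\}.
$$

**Proof.** Let $\tilde A,\tilde B$ be the sums of $a_i$ over the two sets in Proposition 1. By (4), $du/dv=-B/A$ and $b/v=B+t/v$. Hence (5) gives

$$
\frac{dL}{dv}=\tilde B-\frac tv-B\Big(\frac{\tilde A}A+\frac t{\alpha+t}\Big)\le\tilde B-\frac{p-n}v . \tag{8}
$$

Fix $z$ with $(1-1/\gamma)a_H<z<\lambda_-$. The harmonic mean in (7) is at least $l_n-z$, so it eventually exceeds the error term. Therefore, for large $n$,

$$
\sum_{i\le n}\frac{a_i}{l_i-z}\le\frac{(p-n)a_0}z-n\le p-n .
$$

Each index $i\le n$ that contributes to $\tilde B$ satisfies $0<l_i-z<1/v-z$. It follows that

$$
\tilde B\le(p-n)a_0+\Big(\frac1v-z\Big)\sum_{i\le n}\frac{a_i}{l_i-z}\le(p-n)\Big(a_0+\frac1v-z\Big).
$$

By (8), $dL/dv\le(p-n)(a_0-z)$. Now use $a_0\to a_H$ and let $z\uparrow\lambda_-$ along a sequence. $\square$

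These lemmas yield the main result.

**Theorem 1.** *Assume (C1).*

*(a) Suppose that $\gamma>1$ and $\eta>1$. For all large $n$, the loss is strictly decreasing on $[1,\kappa_*]$, and its unique minimizer lies beyond the last knot, at $v=1/a_0$. Moreover,*

$$
\operatorname{Reg}(\mathcal K)/p\to(1-1/\gamma)\,\rho(1/\eta)>0 .
$$

*(b) Suppose that $\gamma<1$, or that $\gamma>1$ and $\eta\le1$. If (C2) holds, then $\operatorname{Reg}(\mathcal K)/p\to0$.*

*(c) For fixed $\gamma$, the supremum of $\lim\operatorname{Reg}(\mathcal K)/p$ over all populations satisfying (C1) and (C2), with $c$ and $C$ arbitrary, is the function $\Psi(\gamma)$ in (2). In particular, the limit vanishes for all of them if and only if $\gamma\le4$.*

**Proof.** If $\eta>1$, then $a_H<\lambda_-$, and Lemma 4 gives the monotonicity. Since $a_0v_*\to1/\eta<1$, equation (6) locates the minimizer and gives $\operatorname{Reg}(\mathcal K)=(p-n)\rho(a_0v_*)$. This proves (a).

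In case (b), Lemma 2(ii) covers $[1,\kappa_*]$. Beyond $\kappa_*$ the loss is constant if $\gamma<1$. If $\gamma>1$, it falls by at most $(p-n)\rho\{\min(1,a_0v_*)\}=o(p)$.

For (c), Lemma 3 gives $\eta\le(\sqrt\gamma-1)^2$ when $\gamma>1$, so the limit never exceeds $\Psi(\gamma)$. To prove sharpness, let $\gamma>4$ and $1+\theta=(\sqrt\gamma-1)^2$. Let $H$ put mass $1-\delta$ at 1 and spread mass $\delta$ uniformly over $[1,1+2\theta/\delta]$. Its support is an interval and its mean is $1+\theta$. Since $\sigma\ge1$,

$$
\lambda_-\ge\max_{s>0}\{-s+\gamma s/(1+s)\}=1+\theta .
$$

As $\delta\downarrow0$ we have $s_0\to\gamma-1$, so $a_H\to1$ and $\eta\to(\sqrt\gamma-1)^2$. $\square$

**Remark 1.** Every nondegenerate $H$ falls under case (a) once $\gamma$ is large enough. Jensen's inequality gives $1/\gamma<m/(m+s_0)$, that is, $a_H<m$. Also $\lambda_-\ge h_-(\sqrt\gamma-1)^2$, where $h_-=\min\operatorname{supp}H$. Hence $\eta>1$ whenever $\gamma\ge(1+\sqrt{m/h_-})^2$.

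**Remark 2.** The same failure occurs in a one-factor model, which lies outside (C1) because its top eigenvalue is unbounded. Take $\gamma>4$ and $\Sigma=\operatorname{diag}(\theta p,1,\dots,1)$ with $1<1+\theta<(\sqrt\gamma-1)^2$. Then $\bar l\to1+\theta<\liminf l_n$, so eventually $\mathcal K=\{1\}$, and selection among the knots returns a multiple of the identity.

Write $Z=[z_1,Z']$. A unit vector $q$ with $Xq=0$ has first coordinate satisfying $\theta p\,q(1)^2\le\|Z'\|^2/\|z_1\|^2=O(1)$. Thus $a_0\to1$, and (6) gives

$$
\operatorname{Reg}(\mathcal K)/p\to(1-1/\gamma)\rho\{1/(1+\theta)\},
$$

while $L(1)/p\to\log(1+\theta)$. For $\gamma=10$ and $\theta=3$, the limiting loss per coordinate is $1.39$ at the only knot and $0.81$ at the best point of the path.

Condition (C2) cannot be removed from parts (b) and (c).

**Proposition 2.** *For every $\gamma>1$ and $T>0$ there is a population satisfying (C1), with $H$ supported on three points, for which $\liminf\operatorname{Reg}(\mathcal K)/p\ge T$.*

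**Proof.** See Appendix 1. $\square$

## 3 Modified method for cross-validation

We first check that the regret of a grid describes what cross-validation achieves on it. Let $\hat\Omega_j(\kappa)$ be the estimator computed without $x_j$. The leave-one-out criterion is

$$
\operatorname{CV}(\kappa)=\frac1n\sum_{j=1}^n\{x_j^T\hat\Omega_j(\kappa)x_j-\log\det\hat\Omega_j(\kappa)\}.
$$

**Lemma 5.** *Assume (C1). Uniformly over finite, possibly data-dependent grids $\mathcal G\ni1$, a minimizer $\hat\kappa$ of $\operatorname{CV}$ on $\mathcal G$ satisfies $L(\hat\kappa)\le\min_{\mathcal G}L+O(\sqrt{p\log p})$.*

**Proof.** See Appendix 1. $\square$

The limits in Theorem 1 therefore also hold for the excess loss of leave-one-out cross-validation over the knots.

The optimum on the half-line can be estimated directly. For $p>n$, set

$$
v^\dagger=\frac{p-n}{n^2}\sum_{i\le n}\frac1{l_i},\qquad \kappa^\dagger=\frac{\max(v^\dagger,v_*)}{u_*}.
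$$

Taking $z=0$ in (7) gives $a_0v^\dagger=1+O(\varepsilon_p)$. By (6), the best value of $v$ on the half-line is $\max(1/a_0,v_*)$. If $\max(v^\dagger,v_*)$ differs from this value, then it lies between $v^\dagger$ and $1/a_0$. Since $\rho(1+y)=O(y^2)$ near $y=0$,

$$
L(\kappa^\dagger)\le\inf_{\kappa\ge\kappa_*}L(\kappa)+O(\log p). \tag{9}
$$

Spectral gaps are handled by subdividing long segments, as Lemma 1 suggests. Under (C1) the last knot is bounded, so line 4 below adds only $O(p^{1/4})$ points.

**Algorithm 1** Selection of the regularization parameter

1. Compute $\mathcal K$, $\kappa_*$ and $(u_*,v_*)$ by the forward algorithm of Oh et al. (2015a).
2. If $p>n$, compute $v^\dagger$.
3. If $p>n$ and $v^\dagger>v_*$, return $\kappa^\dagger$.
4. Set $\mathcal G\leftarrow\mathcal K\cup\big(\{\exp(ip^{-1/4}):i=1,2,\dots\}\cap[1,\kappa_*]\big)$.
5. Return a minimizer of $\operatorname{CV}$ on $\mathcal G$.

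**Theorem 2.** *Under (C1) alone, the output $\hat\kappa$ of Algorithm 1 satisfies $L(\hat\kappa)-\inf L=o(p)$. If $\gamma>1$ and $\eta>1$, then for all large $n$ the algorithm stops at line 3, after $O(p)$ operations on the sample eigenvalues, and $L(\hat\kappa)-\inf L=O(\log p)$.*

**Proof.** Suppose that the algorithm stops at line 3 for infinitely many $n$. Then $v^\dagger>v_*\ge1/l_n$ infinitely often, so $a_H\le\lambda_-$. Since $v_*$ is bounded, Lemma 4 gives $L(\kappa_*)\le\min_{[1,\kappa_*]}L+o(p)$. Together with (9), this proves the first claim along those $n$.

For the remaining $n$, Lemma 1 gives $\min_{\mathcal G}L\le\min_{[1,\kappa_*]}L+\sqrt p/8$. Either $L$ is constant beyond $\kappa_*$, or $\kappa^\dagger=\kappa_*\in\mathcal G$ and (9) applies. Lemma 5 completes the proof of the first claim.

If $\eta>1$, then $v^\dagger/v_*\to\eta>1$, so the algorithm eventually stops at line 3. Theorem 1(a) and (9) give the second claim. $\square$

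## Appendix 1

Put $G=XX^T/n$, whose positive eigenvalues are those of $S$. We use four published results, valid under (C1).

**(F1)** The spectral distribution of $G$ converges weakly to $F$ (Silverstein, 1995). A real number $x$ lies outside the support of $F$ if and only if $x=\phi(s)$ for some $s\ne0$ with $-s\notin\operatorname{supp}H$ and $\phi'(s)<0$. In that case $f(x):=\int(y-x)^{-1}dF(y)=1/s$ (Silverstein and Choi, 1995).

**(F2)** Suppose an open interval in $(0,\infty)$ misses the support of $F_{p/n,H_p}$ for all large $n$. Then each compact subinterval eventually contains no eigenvalue of $G$ (Bai and Silverstein, 1998).

**(F3)** If $k/n\to y>0$, the extreme squared singular values of the $n\times k$ corner of the array, divided by $n$, tend to $(1\pm\sqrt y)^2$ (Bai and Yin, 1993). If $y\ne1$, the smaller one exceeds a positive constant outside an event of exponentially small probability (Rudelson and Vershynin, 2009).

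**(F4)** Uniformly over any $O(p^2)$ pairs $(j,W)$, with $W$ symmetric and independent of $x_j$,

$$
x_j^TWx_j=\operatorname{tr}(\Sigma W)+O(\|W\|\,p\varepsilon_p).
$$

This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a union bound and the Borel–Cantelli lemma.

By (F3), the positive eigenvalues of $S$ and of all leave-one-out covariance matrices eventually lie in a fixed compact subset of $(0,\infty)$, and these matrices have maximal rank. By (F4), $\bar l\to m$ and $\max_j\|x_j\|^2=O(p)$.

**Proof of Lemma 2.** (i) On $[0,\infty)$ the function $\phi$ is strictly concave, with $\phi(0)=0$, $\phi'(0)=\gamma-1>0$ and $\phi(s)\to-\infty$. Let $s_1$ be its maximizer. By (F1), the support of $F$ misses $(-\infty,\phi(s_1))$. If it also missed $\phi(s_1)$, differentiating $f(\phi(s))=1/s$ and letting $s\downarrow s_1$ would give $0=-1/s_1^2$. Hence $\lambda_-=\phi(s_1)$.

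The same formula applies to $F_{p/n,H_p}$, whose function $\phi$ converges pointwise on $(0,\infty)$ to that of $F$. Thus (F2) and (F3) give $\liminf l_n\ge\lambda_-$, and weak convergence gives $l_n\to\lambda_-$.

Identity (7) is a version at real $z$ of the trace relation of Ledoit and Péché (2011). We derive it with its error term. Let

$$
R=I-X^T(G-zI)^{-1}X/n .
$$

This matrix has eigenvalue 1 on the null space of $S$ and eigenvalue $-z/(l_i-z)$ at $q_i$ for $i\le n$. The left side of (7) is therefore $\operatorname{tr}(\Sigma R)/n$.

Define $R_j$ in the same way with row $j$ of $X$ deleted, keeping the divisor $n$, and set $R_j=0$ if the inverse does not exist. By interlacing, eventually all the inverses exist and the norms of $R$ and $R_j$ are uniformly bounded. The difference $R-R_j$ has rank one: for $z=0$ the two matrices are nested projections, and for $z>0$ we have $R=z(zI-S)^{-1}$. The Schur complement formula and (F4) give, uniformly in $j$,

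$$
\frac1{[(G-zI)^{-1}]_{jj}}=\frac{x_j^TR_jx_j}n-z=\frac{\operatorname{tr}(\Sigma R)}n-z+O(\varepsilon_p).
$$

The numbers on the left are positive. Their harmonic mean over $j$ lies between their minimum and maximum, which proves (7).

At $z=0$, (F1) gives $n^{-1}\sum_{i\le n}1/l_i\to f(0)=1/s_0$. So $a_0\to a_H$, and $a_0v_*=a_0/\min(l_n,\bar l)\to1/\eta$.

(ii) Suppose $\operatorname{supp}H=[h_-,h_+]$. On $s>-h_-$ the function $\phi$ is concave and tends to $-\infty$ as $s\to\infty$. On $s<-h_+$ it is convex and tends to $+\infty$ as $s\to-\infty$. Its decreasing branches therefore cover two half-lines, one unbounded in each direction. By (F1), the positive support of $F$ is an interval.

Now assume (C2), and apply Lemma 1 to two consecutive knots. The intervals

$$
I_u=(1/u_0,\,1/u_1),\qquad I_v=(1/v_1,\,1/v_0)
$$

contain no eigenvalue. They lie between the extreme positive eigenvalues, so their logarithmic lengths are bounded. By weak convergence and (C2), eigenvalue-free intervals meet $[\lambda_-,\lambda_+]$ in length $o(1)$, uniformly. Note that $m\le\lambda_+$, and that $m\ge\lambda_-$ if $\gamma<1$.

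Fix $\delta>0$. If $\alpha\le\delta p$, the first term in Lemma 1 is $O(\delta p)$. Otherwise more than $\delta p$ eigenvalues lie above $I_u$, so its upper end is at most $\lambda_++o(1)$. Its lower end is at least $\lambda_--o(1)$, because it is at least $\bar l$ when $\gamma<1$ and at least $l_n$ when $\gamma>1$. Hence $I_u$ has length $o(1)$, and the term is $o(p)$.

Likewise, if $b\le\delta p$, the second term is $O(\delta p)$. Otherwise the lower end of $I_v$ is at least $\lambda_--o(1)$, by weak convergence when $\gamma<1$ and by (i) when $\gamma>1$. Its upper end is at most $\bar l\le\lambda_++o(1)$, so this term is also $o(p)$. All bounds are uniform over the segments. Letting $\delta\downarrow0$ finishes the proof. $\square$

**Proof of Proposition 2.** Put $D=(1+\sqrt\gamma)^2+1$. We choose $\delta$ small, then $M$ large, then $N\ge M$ large. Let $k=\lfloor\delta n\rfloor$, $h=\lfloor(1-\delta)n\rfloor$ and

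$$
\Sigma=\operatorname{diag}(NI_k,\ MI_{h-k},\ I_{p-h}).
$$

By (F3) and Weyl's inequalities, eventually

$$
N/2\le l_k\le l_1\le2N,\qquad M\delta^2/5\le l_h\le l_{k+1}\le DM,\qquad l_{h+1}\le D .
$$

As $M\to\infty$, uniformly in $N\ge M$, the equation for $s_0$ tends to $1-\delta+(\gamma-1+\delta)/(1+s_0)=1$. Hence $a_H\to1/\delta$, and we may assume that eventually $a_0\ge1/(2\delta)$.

By (3), $u\operatorname{tr}S\ge t\ge p-n$. Also $\operatorname{tr}S\le3\delta nN$ for large $N$. Along the whole path, therefore,

$$
DM<\frac{kN}{2p}\le\bar l\le\frac1u\le\frac{3\delta nN}{p-n}<\frac N2 .
$$

Thus $\alpha=k$ throughout, and $u$ creates no knots. Every knot has either $v\ge1/D$ or $v\le5/(M\delta^2)$.

We have $\sum_{i\le k}a_i\le kN\le2A$ and $p-n\le Au\le p$. So the first $k$ terms of (5) together vary along the path by at most $2p+k\log\{p/(p-n)\}\le3p$. For $i>k$ we have $\mu_i=\min(1/l_i,v)$. We compare each knot with the point $\kappa^\circ$ at which $v=1/(2D)$.

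If $v\ge1/D$, put $y=2Dv-1\ge1$. For $i>k$ we have $1\le\mu_i/\mu_i^\circ\le1+y$, so

$$
L(\kappa)-L(\kappa^\circ)\ge\Big\{\frac{(p-n)a_0}{2D}-p\Big\}y-3p\ge Tp
$$

when $\delta$ is small.

For the other knots we need a bound on $a_i$. Write $X=[Z_1\Sigma_1^{1/2},Z_2]$, where $Z_1$ has $h$ columns, and split $q_i=(q',q'')$ accordingly. By (F3),

$$
\frac{\delta^2}5\,q'^T\Sigma_1q'\le\frac1n\|Xq_i-Z_2q''\|^2\le2l_i+2D .
$$

Thus $a_i\le1+10(l_i+D)/\delta^2$, and $a_i\mu_i^\circ\le16/\delta^2$ for $i>k$. If $v\le5/(M\delta^2)$, then $\mu_i\le\mu_i^\circ$ for $i>k$, and

$$
L(\kappa)-L(\kappa^\circ)\ge(p-n)\log\frac{M\delta^2}{10D}-\frac{16p}{\delta^2}-3p\ge Tp
$$

when $M$ is large. $\square$

**Proof of Lemma 5.** Let $\ell(\kappa)=\operatorname{tr}\{\Sigma\hat\Omega(\kappa)\}-\log\det\hat\Omega(\kappa)$, which differs from $L$ by a constant. Let $S_j$ be the sample covariance matrix without $x_j$, let $P_j$ project onto its null space, and put $v_j=\|\hat\Omega_j(\kappa)\|$.

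Apply (F4) to $P_j$ and to $\hat\Omega_j$ at each of its own knots. Every $\hat\Omega_j(\kappa)$ is either a convex combination of two consecutive knot matrices, or the last knot matrix plus a nonnegative multiple of $P_j$. The norm is linear along these combinations. Hence, uniformly in $j$ and $\kappa$,

$$
x_j^T\hat\Omega_jx_j=\operatorname{tr}(\Sigma\hat\Omega_j)+O(v_j\,p\varepsilon_p). \tag{10}
$$

We next restrict $\kappa$ so that the eigenvalues of $\hat\Omega$ and all $\hat\Omega_j$ lie in a fixed compact subset of $(0,\infty)$. If $\gamma<1$, this holds for every $\kappa$. If $\gamma>1$, then $\kappa/l_1\le v\le\kappa/\bar l$, and similarly for $v_j$. Moreover,

$$
\ell(\kappa)\ge c(p-n)v-p\log v .
$$

By (F4) for $P_j$, the $j$th summand of $\operatorname{CV}$ is at least $c(p-n)v_j/2-p\log v_j$. Both criteria are $O(p)$ at $\kappa=1$. So there is a constant $\bar\kappa$ beyond which each exceeds its value at 1, and it suffices to consider $\kappa\le\bar\kappa$.

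Put $E=\hat\Omega_j-\hat\Omega$. The two estimators minimize convex functions over the same convex set. Adding their first-order optimality conditions gives

$$
\operatorname{tr}\{(S-S_j)E\}\ge\operatorname{tr}(\hat\Omega^{-1}E\hat\Omega_j^{-1}E)\ge\frac{\|E\|_F^2}{\|\hat\Omega\|\,\|\hat\Omega_j\|}.
$$

Since $S-S_j=(x_jx_j^T-S)/(n-1)$ has bounded Frobenius norm, so does $E$. Replacing $\hat\Omega_j$ by $\hat\Omega$ therefore changes $\operatorname{tr}(\Sigma\hat\Omega_j)$ and $\log\det\hat\Omega_j$ by $O(\sqrt p)$. With (10), this gives $\operatorname{CV}-\ell=O(p\varepsilon_p)$ uniformly on the range considered, and the lemma follows. $\square$
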